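# Optimal McDiarmid-Type Bounds for the Gap Between the Two Best of Many Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A streaming decision tree splits a node when the gap between the gains of its two best attributes exceeds a threshold. The McDiarmid's bound of Rutkowski, Pietruczuk, Duda, and Jaworski controls the deviation of this gap from its mean for any number of attributes. For information gain, its coefficient grows like $6(K+1)\log_2N$, where $K$ is the number of classes and $N$ the number of examples. We show that the logarithm cannot be removed when the number of attributes is unrestricted: for fixed $K$, the optimal coefficient is $(\frac12+o(1))\log_2N$. For two classes and $d$ binary attributes, we find the optimal two-sided threshold, up to universal factors, for every symmetric concave impurity and every error probability between $e^{-N/2}$ and $e^{-4}$. In that setting, information gain keeps the rate $N^{-1/2}$ exactly when $\ln d=O(N/\ln^2N)$. Moreover, an impurity admits a bound of the Hoeffding form for all $d$ if and only if the hypothesis of McDiarmid's inequality holds with differences $O(1/N)$.

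**Index Terms**—Data streams, decision trees, McDiarmid's bound, information gain, lower bounds

## 1 Introduction

### 1.1 Motivation and Results

The Hoeffding tree [1] and the McDiarmid tree [2] base each split on one statistic. It is the difference $f(Z)$ between the highest and the second highest gain on a sample $Z$ of $N$ independent examples; see (9) and Table 1 in [2]. The threshold comes from an inequality of the form

$$\Pr\left(f(Z)-E[f(Z)]>C\sqrt{\frac{\ln(1/\delta)}{2N}}\right)\le\delta\qquad\text{for all }\delta\in(0,1).\tag{1}$$

For information gain in bits, the coefficient obtained in [2] is

$$C_{Gain}(K,N)=6(K\log_2eN+\log_22N)+2\log_2K,\tag{2}$$

and for Gini index it is $8$. Neither depends on the number of attributes. The authors ask whether these bounds can be improved.

They also show that one example can move information gain by about $(\log_2N)/N$. This prevents a direct application of McDiarmid's inequality from giving a constant $C$, but it does not show that (1) fails with a constant $C$. In this paper, we prove the following.

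1. If the number of attributes is unrestricted and $K$ is fixed, the best coefficient in (1) for information gain is $(\frac12+o(1))\log_2N$. Thus (2) can be improved by the asymptotic factor $12(K+1)$ and no further (Theorem 1).
2. For two classes, $d$ binary attributes, and $e^{-N/2}\le\delta\le e^{-4}$, one formula gives the optimal two-sided threshold for every symmetric concave impurity, up to universal factors (Theorem 2).
3. For two classes and binary attributes, the bounded differences condition of [2] is necessary as well as sufficient for (1) to hold with $C$ independent of $N$ and $d$. For Gini index, the coefficient cannot be less than $2$ (Corollary 2).
4. At a fixed sample size and for fixed $K$ and $\delta$, a coefficient of order $\sqrt{\ln N}$ suffices to select the attribute with the highest expected information gain. Justifying the selection through (1) is therefore wasteful (Theorem 3).

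The lower bounds concern the two best attributes *as ranked on the sample*. The theorems of [2] are worded for a pair of attributes, and they also cover this gap (see Section 1.2). For a pair fixed in advance no factor $\ln N$ is needed, by the routine Lemma 1 below. Our extremal streams for information gain have exponentially many attributes, and Theorem 2 shows that this is unavoidable for binary attributes.

### 1.2 Split Measures and Notation

From now on entropies are in nats, so coefficients in bits are obtained by dividing by $\ln2$. We write $\ell=\ln(1/\delta)$. The letters $c,c_1,c_2$ denote positive universal constants, and $c$ may change from line to line.

The sample $Z=(X_1,\dots,X_N)$ consists of independent examples, not necessarily identically distributed. An example has one of at most $K$ classes and finitely many attributes, at least two. Each attribute takes finitely many values.

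Let $F_a(Z)$ be $N$ times the weighted impurity after splitting on attribute $a$. For information gain,

$$F_a(Z)=\sum_{j,y}k_{jy}\ln\frac{n_j}{k_{jy}},\tag{3}$$

where $k_{jy}$ counts the examples with value $j$ of $a$ and class $y$, and $n_j=\sum_yk_{jy}$. Let $F_{(1)}\le F_{(2)}$ be the two smallest of the numbers $F_a$. The gap is given by

$$Nf=\Gamma=F_{(2)}-F_{(1)}=\max_a\min_{b\ne a}(F_b-F_a).\tag{4}$$

By the last expression, a bounded differences estimate that holds for every pair also holds for the gap, with the same constant.

For two classes, an *impurity* is a continuous concave function $\Phi:[0,1]\to[0,\infty)$, not identically zero, with $\Phi(0)=0$ and $\Phi(p)=\Phi(1-p)$. Put

$$\varphi(x,y)=(x+y)\,\Phi\left(\frac y{x+y}\right),\qquad F_a=\sum_j\varphi(k_{j0},k_{j1}),\tag{5}$$

with $\varphi(0,0)=0$, and define $f$ by (4). The function $\varphi$ is symmetric, homogeneous of degree one, concave, and nonnegative on the quadrant. Hence it is nondecreasing in each argument.

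### 1.3 Earlier Bounds

Bounded differences of order $(\ln N)/N$ for empirical entropy go back to Antos and Kontoyiannis [3]. De Rosa and Cesa-Bianchi [4] improved the bounds of [2] for two classes and a fixed binary split, and they also controlled the bias. Their radius has order $\ln N\sqrt{\ell/N}$ for entropy, and $\sqrt{\ell/N}$ for Gini index and the Kearns–Mansour index [5]. They treat many candidate splits by a union bound. Other corrected criteria appear in [6], [7], and an anytime-valid one in [8].

Pham et al. [9] found the sharp bounded differences constant of Gini gain. Like the example in [2], their lower bound measures the effect of one replacement, and it does not bound a deviation probability from below. We know of no earlier matching lower bound for the deviations of (4). The size of the threshold matters in practice: Köbschall et al. [10] report that (2) prevented tree growth on all their test streams.

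Section 2 quotes our tools and constructs the streams behind all our lower bounds. Section 3 treats information gain and Section 4 treats arbitrary impurities. Section 5 concerns the choice of the attribute, and Section 6 concludes. The longer proofs are in the appendices.

## 2 The Inequalities and the Example

For $W\ge0$ let $\operatorname{Ent}(W)=E[W\ln W]-E[W]\ln E[W]$. A subscript $i$ means that only $X_i$ is integrated. We use three standard results; see [11] and [12, Chapters 4 and 6].

**McDiarmid's inequality.** If replacing one example changes $W(Z)$ by at most $\Lambda$, then $\ln Ee^{\lambda(W-EW)}\le N\Lambda^2\lambda^2/8$ for all real $\lambda$.

**Subadditivity of entropy.** For $W\ge0$, we have $\operatorname{Ent}(W)\le\sum_iE[\operatorname{Ent}_i(W)]$.

**Herbst's argument.** If $\operatorname{Ent}(e^{\lambda W})\le\sigma\lambda^2Ee^{\lambda W}$ for $|\lambda|\le\lambda_0$, then $\ln Ee^{\lambda(W-EW)}\le\sigma\lambda^2$ for the same $\lambda$.

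We now define an i.i.d. stream $\mathcal S(M,s,p)$. Each example is determined by a symbol $u\in\{0,1,\dots,M\}$. With probability $1-p$ the symbol is $0$ and the class is $0$. Otherwise the symbol is uniform on $\{1,\dots,M\}$ and the class is $1$. The attributes are binary:

$$a_0=\mathbf 1[u\ne0],\qquad a_S=\mathbf 1[u\in S]\quad\text{for }S\subseteq\{1,\dots,M\},\ |S|=s.$$

Let $B$ be the number of examples of class $1$, and $D$ the number of distinct symbols among them. Let $R$ be the least number of these examples that a set $S$ leaves uncovered. The attribute $a_0$ is perfect, and the branch $a_S=1$ is always pure. Therefore

$$\Gamma=\varphi(N-B,R),\qquad D-s\le R\le(B-s)_+,\qquad R=0\ \text{ if }D\le s.\tag{6}$$

The runner-up can memorize $s$ symbols. When $s$ is close to the typical value of $D$, the fluctuations of $D$ become errors in an otherwise pure branch, where the impurity is steepest.

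**Proposition 1.** *There are numbers $p_N\sim2(\ln N)^2/\sqrt N$ with the following property. For every impurity $\Phi$ and all large $N$, if (1) holds for all streams $\mathcal S(M,s,\frac12)$, then*

$$C\ge\left(1-\frac c{\ln N}\right)\frac{\Phi(p_N)}{p_N}.\tag{7}$$

**Proof.** Take

$$M=N^2,\quad s=\lceil N/2+\sqrt{N\ln N}\rceil,\quad x=\lceil\sqrt N\ln^2N\rceil,\quad k=s+x.$$

Put $p_N=x/(N-s)$ and $\gamma=\varphi(N-k,x)=x\Phi(p_N)/p_N$.

By (6) and Hoeffding's inequality, $\Pr(\Gamma>0)\le\Pr(B>s)\le N^{-2}$. For large $N$ we have $N-k\ge x$, so $\Gamma\le\varphi(N,N)=(N/x)\varphi(x,x)\le N\gamma$. Hence $E\Gamma\le\gamma/N$.

Given $B=k$, the $k$ symbols are distinct with probability at least $1/2$, and in that case $\Gamma=\gamma$. The standard estimate for a binomial coefficient gives $\Pr(B=k)\ge e^{-NI}/(N+1)$. Here $I=2t^2+O(t^4)$ is the relative entropy of Bernoulli$(\frac12+t)$ from Bernoulli$(\frac12)$, with $t=k/N-\frac12$.

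Choose $\delta=e^{-NI}/(4N+4)$. Then $\Pr(\Gamma=\gamma)>\delta$, so (1) requires

$$C\sqrt{N\ell/2}\ge\gamma(1-1/N).$$

Since $Nt=x(1+O(\ln^{-3/2}N))$ and $x^2/N\ge\ln^4N$, we have $\sqrt{N\ell/2}=x(1+O(\ln^{-3/2}N))$. This gives (7). □

## 3 Optimal Bound for Information Gain

Let $C^*(K,N)$ be the infimum of the numbers $C\ge0$ for which (1) holds for information gain. The requirement covers all independent samples of size $N$ with at most $K$ classes, whatever the number of attributes and the number of their values.

**Theorem 1.** *For $2\le K\le N$,*

$$\tfrac12\ln N-2\ln\ln N-c\ \le\ C^*(K,N)\ \le\ \tfrac12\ln N+c\sqrt{\ln K\,\ln N}.\tag{8}$$

*The lower bound holds already for i.i.d. examples with two classes and binary attributes.*

**Proof.** For entropy, $\Phi(p)/p\ge\ln(1/p)$, so the lower bound follows from Proposition 1. Small $N$ are covered by enlarging $c$. For the upper bound, see Appendix I. □

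A direct application of McDiarmid's inequality gives $2\ln(eN)$, which is asymptotically four times too large. One factor of two is saved because the typical fluctuation involves about $\sqrt N$ examples, and these cost only about $\frac12\ln N$ each. The other is saved because the winner and the runner-up behave differently. The runner-up may overfit, as in Section 2, but an attribute that wins by a clear margin rarely does (Lemma 3).

**Corollary 1.** *For fixed $K$, the ratio of (2) to the optimal coefficient in bits tends to $12(K+1)$ as $N\to\infty$. In particular, no coefficient depending on $K$ alone satisfies (1) for all $N$ and all numbers of attributes.*

**Proof.** Divide (2) by $C^*(K,N)/\ln2$ and use (8). □

**Example 1.** This illustration uses the normal approximation and is not needed in any proof. Take $N=500{,}000$ and $\delta=0.05$, and consider $\mathcal S(M,N/2,\frac12)$ with $M$ very large. The upper 5 percent point of $R$ is about $582$. There $\Gamma\approx4110$, whereas $E\Gamma\approx1060$. So $f$ exceeds its mean by about $0.0088$ bits with probability $0.05$. The Hoeffding threshold for a range of one bit is $0.0017$.

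## 4 Optimal Bound for an Arbitrary Impurity

In this section there are two classes and all attributes are binary. Let $\epsilon^*(\Phi,N,d,\delta)$ be the infimum of the numbers $\epsilon$ such that

$$\Pr(|f(Z)-E[f(Z)]|>\epsilon)\le\delta\tag{9}$$

for all independent samples of size $N$ with at most $d$ attributes.

**Theorem 2.** *Let $d\ge2$ and $4\le\ell\le N/2$. Put $v=\min\{\ln d,N/2\}$ and*

$$\Omega=\sqrt{\frac\ell N}\ \max_{\ell/N\le p\le1/2}\frac{\Phi(p)}{\sqrt p}\ +\ \Phi\left(\frac{\sqrt{\ell v}}N\right).\tag{10}$$

*Then $c_1\Omega\le\epsilon^*(\Phi,N,d,\delta)\le c_2\Omega$ for every impurity $\Phi$. The lower bound holds already for i.i.d. examples.*

**Proof.** See Appendix II. □

The first term of (10) is already present with two attributes. The second is the cost of ranking $d$ attributes on the sample.

**Example 2.** Substituting the usual impurities into (10) gives the following orders.

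| Measure | $\Phi(p)$ | Order of $\epsilon^*$ |
|---|---|---|
| Gini index | $2p(1-p)$ | $\sqrt{\ell/N}$ |
| Information gain | $-p\ln p-(1-p)\ln(1-p)$ | $\sqrt{\ell/N}\,\left(1+\sqrt{v/N}\,\ln\frac{N^2}{\ell v}\right)$ |
| Kearns–Mansour | $\sqrt{p(1-p)}$ | $\left(\sqrt\ell+(\ell v)^{1/4}\right)/\sqrt N$ |

Fix $\delta\le e^{-4}$ and let $d$ depend on $N$. Gini index always has the rate $N^{-1/2}$. Information gain has it if and only if $\ln d=O(N/\ln^2N)$. The Kearns–Mansour index has it if and only if $d$ stays bounded.

**Corollary 2.** *Let $L_\Phi=\lim_{p\downarrow0}\Phi(p)/p\in(0,\infty]$. For two classes and binary attributes, the best coefficient in (1) that is valid for all $N$ and $d$ lies between $L_\Phi$ and $2L_\Phi$. Hence the following are equivalent:*

1. *Inequality (1) holds with a finite $C$ independent of $N$ and $d$.*
2. *$L_\Phi<\infty$.*
3. *Replacing one example changes $f$ by at most $C'/N$, with $C'$ independent of $N$ and $d$. This is condition (20) of [2].*

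**Proof.** Letting $N\to\infty$ in (7) gives the lower bound, so statement 1 implies statement 2. By concavity,

$$0\le\varphi(x,y+1)-\varphi(x,y)\le\varphi(x,1)\le L_\Phi.$$

A replacement is a deletion followed by an insertion. It therefore changes each $F_a$ by at most $L_\Phi$, and $\Gamma$ by at most $2L_\Phi$. So statement 2 implies statement 3. McDiarmid's inequality gives the upper bound and the remaining implication. □

For Gini index, $L_\Phi=2$. No argument can therefore lower the coefficient $8$ of [2] below $2$ for the gap.

## 5 The Choice of the Attribute in the McDiarmid Tree

In [2], the deviation bound is used to conclude that the winning attribute has the highest expected gain. That conclusion holds with a coefficient of smaller order than Theorem 1 allows in (1).

**Theorem 3.** *Let $2\le K\le N$, and let $a^*$ be a fixed attribute that maximizes the expected information gain on $Z$. For any number of attributes, put*

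$$\epsilon=12\sqrt{\frac{\ln(eK)\,\ln(eN)\,\ln(5/\delta)}N}.$$

*The probability that $f(Z)>\epsilon$ and the winner differs from $a^*$ is at most $\delta$.*

**Proof.** See Appendix I. □

The constant is not optimized, so the improvement is asymptotic. The theorem concerns one sample size and the expected empirical gain. It does not address bias [4] or repeated testing [8]. Comparisons of a winner with its runner-up that need no multiplicity correction are known in other models [13].

## 6 Final Remarks

The logarithm found in [2] is a true feature of the gap between the two best attributes. Among bounds of the form (1) that ignore the number of attributes, (2) has the right order in $N$, and the optimal leading constant is $\frac12$. For two classes and binary attributes, Theorem 2 shows how much is gained by knowing that number.

We have not determined the second-order term in (8), the exact Gini coefficient between $2$ and $4$, or whether the factor $\sqrt{\ln(eN)}$ in Theorem 3 is needed.

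## Appendix I: Proofs of Theorems 1 and 3

Write $\kappa=\ln(eK)$, $\beta=\ln(eN)$, and $\mu_a=EF_a$. Since $K\le N$, we have $\kappa\le\beta$. The attribute $a^*$ minimizes $\mu_a$, and we put $\mu=\mu_{a^*}$.

Let $\Delta_i$ be the decrease of $F_a$ when $X_i$ is deleted. If $X_i$ has value $j$ and class $y$, then (3) gives $\Delta_i=h(n_j)-h(k_{jy})$, where $h(n)=n\ln n-(n-1)\ln(n-1)$. The function $h$ is increasing and satisfies $\ln n\le h(n)\le1+\ln n$. Thus

$$0\le\Delta_i\le\ln(en_j/k_{jy})\le\beta.\tag{11}$$

In particular, one replacement changes $F_a$ by at most $\beta$.

The first lemma is a routine application of the entropy method of [12].

**Lemma 1.** *For a fixed attribute $a$ and $t\ge0$, each of the events $F_a\ge\mu_a+t$ and $F_a\le\mu_a-t$ has probability at most $\exp(-t^2/(8N\kappa^2))$.*

**Proof.** By (11), $\sum_ie^{\Delta_i}\le eKN=Ne^\kappa$. Jensen's inequality then gives $\sum_ie^{\Delta_i/\kappa}\le eN$.

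For every constant $w>0$ we have $\operatorname{Ent}(W)\le E[W\ln(W/w)-W+w]$. Apply this to $\operatorname{Ent}_i$ with $w=e^{\lambda(F_a-\Delta_i)}$, which does not depend on $X_i$. By subadditivity,

$$\operatorname{Ent}(e^{\lambda F_a})\le E\Big[e^{\lambda F_a}\sum_i\big(e^{-\lambda\Delta_i}-1+\lambda\Delta_i\big)\Big].$$

For $|\lambda|\le1/\kappa$, a comparison of power series bounds the $i$th summand by $\lambda^2\kappa^2(e^{\Delta_i/\kappa}-1)$. The sum is therefore at most $2N\kappa^2\lambda^2$.

Now apply Herbst's argument and Markov's inequality with $\lambda=\pm t/(4N\kappa^2)$. This value is admissible for $t\le N\ln K$, and for larger $t$ both events are empty. □

Let $\rho$ be the Hamming distance between samples, and let $A^t=\{Z:\rho(Z,A)\le t\}$. The next lemma is a form of the known expansion of small sets in product spaces; compare [14]. We include a short proof.

**Lemma 2.** *If $0<L\le N$ and $\Pr(A^t)\le e^{-L}$, then*

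$$\Pr(A)\le4\exp\left(-\tfrac t3\sqrt{L/N}\right)\Pr(A^t).$$

**Proof.** We may assume that $\Pr(A)>0$. Put $r=\lceil3\sqrt{N/L}\rceil\le4\sqrt{N/L}$. We first show that $\Pr(A^r)\le e^{-L}$ implies $\Pr(A^r)\ge4\Pr(A)$.

Let $g=(1-\rho(\cdot,A)/r)_+$. By Jensen's inequality,

$$\operatorname{Ent}(g^2)\ge E[g^2]\ln\frac1{\Pr(g>0)}\ge L\Pr(A).$$

Fix all examples except $X_i$. On the resulting line, $g$ is either constant or takes two values $j/r$ and $(j+1)/r$, with $j\ge0$ an integer. In the second case the whole line lies in $A^r$.

If $j=0$, then $\operatorname{Ent}_i(g^2)\le r^{-2}\max_qq\ln(1/q)\le r^{-2}$. If $j\ge1$, the inequality $\operatorname{Ent}(W)\le\operatorname{Var}(W)/EW$ gives

$$\operatorname{Ent}_i(g^2)\le\frac{(2j+1)^2}{4j^2r^2}\le\frac9{4r^2}.$$

By subadditivity, $L\Pr(A)\le\frac{9N}{4r^2}\Pr(A^r)\le\frac L4\Pr(A^r)$, as claimed.

Applying this $\lfloor t/r\rfloor$ times, to $A,A^r,A^{2r},\dots$, gives $\Pr(A)\le4^{1-t/r}\Pr(A^t)$. The lemma follows because $(\ln4)/4>1/3$. □

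The third lemma says that a clear winner is rarely far below its own mean, however many attributes compete. It is in the spirit of the principle that stable selections do not overfit [15].

**Lemma 3.** *For $t>0$ let*

$$A_a=\Big\{F_a<\min_{b\ne a}F_b-t\ \text{ and }\ F_a<\mu_a-t\Big\}.$$

*Then $\Pr(\bigcup_aA_a)\le4\exp(-t^2/(34N\kappa\beta))$.*

**Proof.** We may assume that $t\le N\ln K$. Let $\tau=t/(2\beta)$. Replacing at most $\tau$ examples moves every $F_b$ by at most $t/2$. Hence $a$ is the unique minimizer throughout $A_a^\tau$, and the sets $A_a^\tau$ are disjoint.

On $A_a^\tau$ we also have $F_a<\mu_a-t/2$. By Lemma 1, $\Pr(A_a^\tau)\le e^{-L}$ with $L=t^2/(32N\kappa^2)\le N$. Lemma 2 gives

$$\Pr(A_a)\le4\exp\left(-\frac{t^2}{6\sqrt{32}\,N\kappa\beta}\right)\Pr(A_a^\tau).$$

Sum over $a$, using disjointness and $6\sqrt{32}<34$. □

Define the event $\mathcal E_t=\{F_{a^*}>\mu+t\}\cup\bigcup_aA_a$. Lemmas 1 and 3 give

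$$\Pr(\mathcal E_t)\le5\exp\big(-t^2/(34N\kappa\beta)\big).\tag{12}$$

**Proof of Theorem 3.** Let $t=N\epsilon/2$, and suppose that $a\ne a^*$ wins with $\Gamma>2t$. Either $F_{a^*}>\mu+t$, or $F_a<F_{a^*}-2t\le\mu_a-t$. In both cases $\mathcal E_t$ occurs. By (12), its probability is at most $\delta$. □

**Proof of the upper bound in Theorem 1.**

*Step 1: replacing the winner by a constant.* Put $Y=\Gamma-(F_{(2)}-\mu)_+$.

If $Y>t$, then $\Gamma>t$ and $F_{(1)}<\mu-t$, so some $A_a$ occurs. If $Y<-t$, then $F_{a^*}>\mu+t$, because

$$\Gamma\ge(F_{(2)}-F_{a^*})_+\ge(F_{(2)}-\mu)_+-(F_{a^*}-\mu)_+.$$

Thus the right side of (12) bounds $\Pr(|Y|>t)$ for every $t>0$.

*Step 2: smoothing the runner-up.* Write $y_i$ for the class of $X_i$. Then

$$F_a(Z)=\min_q\sum_i\ln\frac1{q(y_i\mid a(X_i))},$$

where $q$ ranges over conditional distributions of the class.

Take $q$ optimal for a sample $Z'$, and use $(1-\theta)q+\theta/K$ on $Z$, with $\theta=1/(\sqrt N+1)$. The loss of an unchanged example rises by at most $\ln(1+N^{-1/2})\le N^{-1/2}$. The loss of a changed example is at most $\Lambda=\ln(K(\sqrt N+1))$. Since losses are nonnegative,

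$$F_a(Z)\le F_a(Z')+\sqrt N+\Lambda\rho(Z,Z').$$

This holds for every $a$, and hence also for $F_{(2)}$. Define the usual Lipschitz minorant

$$U(Z)=\min_{Z'}\big[F_{(2)}(Z')+\Lambda\rho(Z,Z')\big].$$

Then $F_{(2)}-\sqrt N\le U\le F_{(2)}$, and one replacement changes $U$ by at most $\Lambda$.

*Step 3: combining the two parts.* Say that $W$ has *scale* $\sigma$ if $\ln Ee^{\lambda(W-EW)}\le\sigma^2\lambda^2/2$ for all real $\lambda$. By Hölder's inequality, the sum of variables with scales $\sigma_1$ and $\sigma_2$ has scale $\sigma_1+\sigma_2$, even if they are dependent.

Write $\Gamma=(U-\mu)_++Y+Y'$, where $0\le Y'\le\sqrt N$. The three terms have the following scales.

- The first has scale $\Lambda\sqrt N/2$, by McDiarmid's inequality.
- The variable $Y$ has scale $c\sqrt{N\kappa\beta}$, by Step 1 and the equivalence of sub-Gaussian tail and moment generating function bounds [12, Section 2.3].
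- The variable $Y'$ has scale $\sqrt N/2$, by Hoeffding's lemma.

So $\Gamma$ has scale $\frac12\sqrt N(\Lambda+c\sqrt{\kappa\beta})$, and the Chernoff bound gives (1) with $C=\Lambda+c\sqrt{\kappa\beta}$. Finally, $\Lambda\le\frac12\ln N+\kappa$ and $\kappa\le\sqrt{\kappa\beta}\le c\sqrt{\ln K\ln N}$. □

## Appendix II: Proof of Theorem 2

Let $\bar\Phi(p)=\Phi(\min\{p,\frac12\})$, which is concave and nondecreasing on $[0,\infty)$. For every $\ell>0$ define

$$T(\ell)=\sup_{z>0}\bar\Phi(z/N)\min\{1,\sqrt{\ell/z}\},\qquad\Omega(\ell)=T(\ell)+\bar\Phi(\sqrt{\ell v}/N).$$

For $\ell\le N/2$ these two summands are the two terms of (10). The function $\Omega$ is nondecreasing, and $\Omega(x\ell)\le\sqrt x\,\Omega(\ell)$ for $x\ge1$.

### A. Upper Bound

In this part $\ell\ge3$ is arbitrary and $\delta=e^{-\ell}$.

*Step 1: changing one count.* Let $0\le x\le N$ and $0\le y<z\le N$. We claim that, for $J\ge1$,

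$$z-y\le J\big(\sqrt{\ell z}+\ell+\sqrt{\ell v}\big)\quad\Longrightarrow\quad\varphi(x,z)-\varphi(x,y)\le4JN\Omega(\ell).\tag{13}$$

By concavity and monotonicity,

$$\varphi(x,z)-\varphi(x,y)\le\frac{z-y}z\,\varphi(N,z)\le2N\,\frac{z-y}z\,\bar\Phi(z/N).$$

The ratio $(z-y)/z$ is at most $1$. Under the hypothesis it is therefore at most

$$2J\min\{1,\sqrt{\ell/z}\}+J\min\{1,\sqrt{\ell v}/z\}.$$

Since $\min\{1,w/z\}\bar\Phi(z/N)\le\bar\Phi(w/N)$ for every $w>0$, claim (13) follows.

*Step 2: a concentrated distance.* Let $G$ be $F_{(1)}$ or $F_{(2)}$. Then $G=\min_PG_P$ over pairs $P=\{a,b\}$ of distinct attributes, where $G_P$ is respectively $\min(F_a,F_b)$ or $\max(F_a,F_b)$. Each $G_P$ depends on eight counts $k_\alpha$, and we write $\alpha\in P$ for their indices. Put

$$m_\alpha=Ek_\alpha,\qquad V=\ell+2v+2,\qquad\chi_\alpha(Z)=\sqrt{k_\alpha(Z)+m_\alpha+V}.$$

Let $q$ be the least number with $\Pr(G\le q)>\delta$, so that $\Pr(G<q)\le\delta$. Define

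$$g(Z)=\min_{(P,Z'):\,G_P(Z')\le q}\ \max_{\alpha\in P}|\chi_\alpha(Z)-\chi_\alpha(Z')|.$$

Let $g_i$ be the value of $g$ after $X_i$ is replaced by an independent copy, and let $E'$ integrate over that copy. The replacement changes $\chi_\alpha$ by at most $1/\chi_\alpha(Z)\le V^{-1/2}$, and only if the old or the new example is counted by $k_\alpha$. So $|g_i-g|\le V^{-1/2}$. Using the pair $(P,Z')$ that is optimal for $Z$, we also get

$$\sum_iE'(g_i-g)_+^2\le\sum_{\alpha\in P}\frac{k_\alpha+m_\alpha}{\chi_\alpha^2}\le8.$$

Let $|\lambda|\le\sqrt V$. By Jensen's inequality, symmetry, and the bound $x(e^x-1)\le2x^2$ for $|x|\le1$,

$$\begin{aligned}\operatorname{Ent}_i(e^{\lambda g})&\le\operatorname{Cov}_i(\lambda g,e^{\lambda g})\\&=E_iE'\big[\lambda(g_i-g)_+(e^{\lambda g_i}-e^{\lambda g})\big]\\&\le2\lambda^2E_i\big[e^{\lambda g}E'(g_i-g)_+^2\big].\end{aligned}$$

Subadditivity and Herbst's argument give $\ln Ee^{\lambda(g-Eg)}\le16\lambda^2$. Taking $\lambda=\pm\sqrt\ell/4$ shows that each of the events $\pm(g-Eg)\ge8\sqrt\ell$ has probability at most $\delta$.

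The function $g$ vanishes on $\{G\le q\}$, an event of probability greater than $\delta$. Hence $Eg<8\sqrt\ell$, and

$$\Pr(g>16\sqrt\ell)\le\delta.\tag{14}$$

*Step 3: returning to the impurity.* With probability at least $1-\delta$, all counts satisfy

$$m_\alpha\le2k_\alpha+8V.\tag{15}$$

If $v=N/2$, this is automatic because $V\ge N$. Otherwise $V\ge\ell+\ln(4d)$. A violation of (15) requires $m_\alpha>8V$ and $k_\alpha<m_\alpha/2$, which has probability at most $e^{-m_\alpha/8}\le e^{-V}$ by the Chernoff bound. There are at most $4d$ counts, so the union bound applies.

Suppose that $g\le16\sqrt\ell$ and that (15) holds. Let $(P,Z')$ be optimal for $Z$. For $\alpha\in P$ and $z=\max\{k_\alpha(Z),k_\alpha(Z')\}$,

$$|k_\alpha(Z)-k_\alpha(Z')|\le32\sqrt{\ell(3z+9V)}\le136\big(\sqrt{\ell z}+\ell+\sqrt{\ell v}\big).$$

Changing the counts one at a time and applying (13), we obtain $G(Z)\le G_P(Z)\le q+cN\Omega(\ell)$. By (14) and (15), $G$ thus lies in $[q,q+cN\Omega(\ell)]$ with probability at least $1-3\delta$.

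*Step 4: centering.* Apply Step 3 to both $F_{(1)}$ and $F_{(2)}$. It follows that $f$ lies in an interval of length $c\Omega(\ell)$ with probability at least $1-6e^{-\ell}>1/2$. This interval contains any median $m$ of $f$. Hence

$$\Pr(|f-m|>c\Omega(\ell))\le6e^{-\ell}\qquad\text{for all }\ell\ge3.$$

Integrating, with $\Omega(\ell)\le\sqrt{\ell/3}\,\Omega(3)$, gives $|Ef-m|\le c\Omega(3)$. The displayed inequality at $\ell+2$ now yields (9) with $\epsilon=c_2\Omega(\ell)$.

### B. Lower Bound

Let $4\le\ell\le N/2$, and let $\epsilon$ satisfy (9) for all i.i.d. streams with at most $d$ attributes. We chain the two-point argument of Le Cam [16, Chapter 2].

*Step 1: comparing two streams.* Fix $M$ and $s$ for which $\mathcal S(M,s,p)$ has at most $d$ attributes, and let $m(p)$ be the mean of $f$ on this stream.

Write $p=\sin^2\theta$ and $p'=\sin^2\theta'$. The two laws $Q,Q'$ of the $N$ symbols have Hellinger affinity $\cos^N(\theta-\theta')$. Suppose that $|\theta-\theta'|\le\frac12\sqrt{\ell/N}$. Le Cam's inequality and the bound $\cos x\ge e^{-x^2}$ for $|x|\le1$ give

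$$\sum\min(Q,Q')\ge\tfrac12\cos^{2N}(\theta-\theta')\ge\tfrac12e^{-\ell/2}>2\delta.$$

Some sample therefore satisfies both $|f-m(p)|\le\epsilon$ and $|f-m(p')|\le\epsilon$, so $|m(p)-m(p')|\le2\epsilon$.

For arbitrary $p,p'\in[0,\frac12]$ we have $|\theta-\theta'|\le\sqrt2\,|\sqrt p-\sqrt{p'}|$. Dividing the interval between $\theta$ and $\theta'$ into short steps gives

$$|m(p)-m(p')|\le2\epsilon\left(1+\frac{3\,|\sqrt{Np}-\sqrt{Np'}|}{\sqrt\ell}\right).\tag{16}$$

*Step 2: the first term of (10).* Take $M=1$ and $s=0$. There are two attributes, $f=\Phi(B/N)$, and $m(0)=0$.

Let $\ell/N\le p\le\frac12$. Concavity gives $\Phi(x)\ge\Phi(p)(1-|x-p|/p)$ on $[0,1]$. Consequently,

$$m(p)\ge\Phi(p)\big(1-(Np)^{-1/2}\big)\ge\Phi(p)/2.$$

By (16), $m(p)\le8\epsilon\sqrt{Np/\ell}$. Maximizing over $p$ yields $\epsilon\ge T(\ell)/16$.

*Step 3: the second term of (10).* Put $w=\sqrt{\ell v}$. If $v\le10^4\ell$, then $\Phi(w/N)\le100\,\Phi(\ell/N)\le100\,T(\ell)$, and Step 2 suffices.

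Otherwise, let $M=\lfloor v/2\rfloor$ and $x=64\sqrt{\ell M}$. Then $x+2\sqrt M\le M\le N/4$, and the number of attributes is at most $2^M+1\le d$.

Given $B$, the variable $D$ has mean $\nu(B)$, where $\nu(t)=M(1-(1-1/M)^t)$. Its conditional variance is at most $M/4$, because the occupancy indicators are negatively correlated. On $[0,2M]$ we have $\nu'\ge1/16$ and $\nu\le15M/16$. Choose

$$s=\big\lceil\nu(M+2\sqrt M)+\sqrt M\big\rceil\le M,\qquad p=\frac MN,\qquad p'=\frac{M+x}N.$$

Under either parameter, two applications of Chebyshev's inequality show that

$$|B-EB|\le2\sqrt M\quad\text{and}\quad|D-\nu(B)|\le\sqrt M\tag{17}$$

hold together with probability at least $\frac12\cdot\frac34>\delta$.

Under $p$, event (17) implies $D\le s$, so $f=0$ by (6). Hence $m(p)\le\epsilon$.

Under $p'$, event (17) implies $B\le2M\le N/2$ and

$$R\ge D-s\ge\frac{x-4\sqrt M}{16}-2\sqrt M-1\ge2\sqrt{\ell M}\ge w.$$

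On this event,

$$\Gamma\ge\varphi(N/2,w)\ge\varphi\left(\frac{N-w}2,\frac w2\right)=\frac N2\,\Phi(w/N).$$

Hence $m(p')\ge\frac12\Phi(w/N)-\epsilon$.

Since $\sqrt{M+x}-\sqrt M\le32\sqrt\ell$, inequality (16) gives $m(p')-m(p)\le194\epsilon$. Therefore $\epsilon\ge\Phi(w/N)/392$. Together with Step 2, this proves $\epsilon\ge c_1\Omega$. □

## References

[1] P. Domingos and G. Hulten, "Mining High-Speed Data Streams," *Proc. ACM SIGKDD*, pp. 71-80, 2000.

[2] L. Rutkowski, L. Pietruczuk, P. Duda, and M. Jaworski, "Decision Trees for Mining Data Streams Based on the McDiarmid's Bound," *IEEE Trans. Knowledge and Data Eng.*, vol. 25, no. 6, 2013.

[3] A. Antos and I. Kontoyiannis, "Convergence Properties of Functional Estimates for Discrete Distributions," *Random Structures and Algorithms*, vol. 19, 2001.

[4] R. De Rosa and N. Cesa-Bianchi, "Confidence Decision Trees via Online and Active Learning for Streaming Data," *J. Artificial Intelligence Research*, vol. 60, pp. 1031-1055, 2017.

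[5] M. Kearns and Y. Mansour, "On the Boosting Ability of Top-Down Decision Tree Learning Algorithms," *J. Computer and System Sciences*, vol. 58, 1999.

[6] P. Matuszyk, G. Krempl, and M. Spiliopoulou, "Correcting the Usage of the Hoeffding Inequality in Stream Mining," *Proc. Intelligent Data Analysis*, 2013.

[7] M. Jaworski, P. Duda, and L. Rutkowski, "New Splitting Criteria for Decision Trees in Stationary Data Streams," *IEEE Trans. Neural Networks and Learning Systems*, vol. 29, 2018.

[8] S.I. Amoukou, S. Mishra, and M. Veloso, "Correcting Split Selection in Online Decision Trees via Anytime-Valid Inference," arXiv:2605.31239, 2026.

[9] P.-H. Pham et al., "MIST: Reliable Streaming Decision Trees for Online Class-Incremental Learning via McDiarmid Bound," arXiv:2605.11617, 2026.

[10] K. Köbschall, S. Buschjäger, S. Mücke, L. Hartung, and S. Kramer, "Efficient Online Decision Trees with Rademacher Bounds," arXiv:2612.18695, 2026.

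[11] C. McDiarmid, "On the Method of Bounded Differences," *Surveys in Combinatorics*, pp. 148-188, Cambridge Univ. Press, 1989.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.

[13] K. Hung and W. Fithian, "Rank Verification for Exponential Families," *Annals of Statistics*, vol. 47, 2019.

[14] S.G. Bobkov and F. Götze, "Discrete Isoperimetric and Poincaré-Type Inequalities," *Probability Theory and Related Fields*, vol. 114, 1999.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving Statistical Validity in Adaptive Data Analysis," *Proc. ACM STOC*, 2015.

[16] A.B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
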